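# Nearly Tight Bounds on the Expressive Power of Convex Combinations of Determinantal Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Determinantal point processes (DPPs) are tractable models of random subsets, and their convex combinations can express every distribution. Matsuoka, Ohsaka, and Yabe (2021) showed that $t$ DPPs approximate any distribution on the subsets of $n$ items within Kullback–Leibler divergence $n-\lfloor\log t\rfloor+\epsilon$. For every $t\ge2$, we improve this bound to $\max\{n-\log t-2\log n,0\}+O(1)$. We also prove a lower bound that matches it up to an additive $\log\log n+O(1)$ for all $t\geq 2$, and up to an additive constant when $t\ge 2^n/\mathrm{poly}(n)$. In particular, $\Theta(2^n/n^2)$ DPPs are necessary and sufficient for a worst-case error of two bits. For exact representation, the same authors bounded the required number between $n/2$ and $2^{n-1}$. We show that it is $\Theta(2^n/n)$.

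**Keywords:** Determinantal point processes, Convex combination, Kullback–Leibler divergence

## 1. Introduction

Recommendation, search, and summarization all call for probability distributions over subsets of items. *Determinantal point processes (DPPs)* describe such distributions by the principal minors of a kernel matrix, and they admit efficient sampling and marginalization (Kulesza and Taskar, 2012). A single DPP, however, can only make items repel each other.

A *convex combination of DPPs (CC-DPP)* removes this restriction. Its inference cost grows linearly with its *size* $t$, the number of DPPs combined. It is therefore natural to ask how much accuracy a given size guarantees. Let $\mathcal E(n,t)$ denote the Kullback–Leibler (KL) error of the best size-$t$ CC-DPP for the worst target distribution on $n$ items. Matsuoka et al. (2021, Theorem 3) proved
$$\mathcal E(n,t)\le n-\lfloor\log t\rfloor .$$
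Their construction uses diagonal kernels, and they gave no accompanying lower bound on the error. In this paper, we determine almost exactly what can be achieved with all entries of the kernels.

### 1.1. Our Contributions

**Exact Representation (Section 4).** The least size that represents every distribution lies between $2^n/(n+1)$ and $4\cdot2^n/(n+1)$. With half the lower number, the worst-case error is still bounded away from zero.

**Upper Bound on the Approximation Error (Section 5.1).** For every $t\ge2$, we prove
$$\mathcal E(n,t)\le\max\{n-\log t-2\log n,\,0\}+O(1).$$
Thus any error above an absolute constant is attained with a factor $\Omega(n^2)$ fewer DPPs than the earlier bound requires, as long as two DPPs remain. Since $\mathcal E(n,1)=n-1$, the second DPP alone saves $2\log n-O(1)$ bits.

**Lower Bound on the Approximation Error (Section 5.2).** We prove
$$\mathcal E(n,t)\ge n-\log t-2\log n-\log\log\Big(2+\frac{n-\log t}{\log n}\Big)-O(1).$$
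The same method shows that diagonal kernels cannot attain our upper bound, and that nonsymmetric kernels can improve on it by at most $\log\log n+O(1)$.

### 1.2. Scope of This Paper

Kernels are real and symmetric unless stated otherwise. Our results concern worst-case representability, and we do not study how to learn the kernels. The constants in Section 5 are absolute but not optimized, so the improvement there is one for large $n$. For general $t$, an additive gap of at most $\log\log n+O(1)$ remains open.

## 2. Related Work

Convex combinations of DPPs appear in Kulesza and Taskar (2011). The work closest to ours is that of Matsuoka et al. (2021). Besides the error bound above, they showed that the size needed for exact representation is at least $n/2$ and at most $2^{n-1}$. Counting parameters raises the lower bound to $\Omega(2^n/n^2)$, which is still a factor of $n$ below the true order. Anzai and Hino (2026) study KL approximation by a single DPP. They give conditions under which a product distribution is optimal, and they obtain improvements from matchings of negatively correlated pairs.

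Every product distribution is a DPP, so upper bounds for mixtures of products carry over to CC-DPPs. The best such bound we know is $n-\lfloor\log t\rfloor-t/2^{\lfloor\log t\rfloor}$ for $t\le2^{n-1}$ (Montúfar et al., 2011, 2013), which is $n-\log t-O(1)$. Exact representation requires $2^{n-1}$ products (Montúfar, 2013). For an exponential family of dimension $d$ on $2^n$ states, the worst-case error is at least $n-\log(d+1)$ (Rauh, 2013). That theorem does not apply to CC-DPPs, but our bounds show that they obey nearly the same formula, with $d\approx tn^2$.

We borrow several tools. From coding theory, we use the codes of Hamming (1950) and of Varshamov and Tenengolts (1965), and the asymmetric covering codes of Cooper et al. (2002). Lemma 3 uses the standard resolvent method for Gaussian matrices (Pastur and Shcherbina, 2011), which Hachem et al. (2008) applied to log-determinants with a variance profile. Step 2 in the proof of Lemma 4 is the pruning argument of Steinhardt et al. (2018). Our lower bound estimates the maximum-likelihood sums of Shtarkov (1987) by means of barycentric spanners (Awerbuch and Kleinberg, 2008).

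## 3. Preliminaries

**Notations.** Let $V=\{1,\dots,n\}$. For $A\subseteq V$, let $\bar A=V\setminus A$, and let $I_A$ be the diagonal indicator matrix of $A$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The logarithm $\log$ has base 2, and $\ln$ has base $e$. We set $y_+=\max\{y,0\}$ and $\ln_+y=\ln\max\{y,1\}$.

The KL-divergence is $D(q\|r)=\sum_{A:q(A)>0}q(A)\log(q(A)/r(A))$. It is infinite if $r$ vanishes somewhere on the support of $q$. Constants in $O(\cdot)$ are absolute unless a parameter is declared fixed.

**Determinantal Point Process.** A *marginal kernel* is a real symmetric matrix $K$ with $0\preceq K\preceq I$. Its DPP $\mu$ is the law of a random set $\boldsymbol Y$ with $\Pr(A\subseteq\boldsymbol Y)=\det K_A$ for all $A$, where $K_A$ is the principal submatrix indexed by $A$. Inclusion–exclusion gives
$$\mu(A)=(-1)^{|\bar A|}\det(K-I_{\bar A}).\tag{1}$$

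### 3.1. Definition of the Worst-Case Error

A size-$t$ CC-DPP is a distribution $r=\sum_{i=1}^t\lambda_i\mu_i$, where the $\mu_i$ are DPPs, $\lambda_i\ge0$, and $\sum_i\lambda_i=1$. Define
$$\mathcal E(n,t)=\sup_q\inf_rD(q\|r),$$
where $q$ ranges over all distributions on $2^V$ and $r$ over size-$t$ CC-DPPs. This quantity is nonincreasing in $t$. It is unchanged if only $L$-ensembles are allowed, because $(1-\eta)K$ defines an $L$-ensemble for every $\eta\in(0,1)$.

### 3.2. Example

We have $\mathcal E(n,1)=n-1$. The product of the marginals of any $q$ has divergence at most $n-1$, since the entropy of $q$ is at least that of its first marginal (cf. Ay and Knauf, 2006). Conversely, every DPP satisfies $\mu(\emptyset)\mu(V)=\det(K(I-K))\le4^{-n}$. Hence $D(q\|\mu)\ge n-1$ when $q$ is uniform on $\{\emptyset,V\}$.

### 3.3. Properties

We use the following standard facts (Lyons, 2003; Kulesza and Taskar, 2012).

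- **Closure.** Complements of DPPs, restrictions to subsets of the ground set, and independent unions on disjoint ground sets are DPPs. Diagonal kernels give all product distributions, including point masses.
- **Projection.** Let $B$ be a real matrix with $m$ linearly independent rows, and let $B^S$ consist of its columns indexed by $S$. Then $S\mapsto\det(B^S)^2/\det(BB^\top)$, for $|S|=m$, is the DPP with kernel $B^\top(BB^\top)^{-1}B$.

**Lemma 1** *For $1\le m\le n$, we have (a) $\mathcal E(n,2^{n-m}t)\le\mathcal E(m,t)$, and (b) $\mathcal E(n,t)\le\mathcal E(m,t)+n-m$.*

**Proof** For (a), condition the target on each configuration of the last $n-m$ items. Approximate each conditional distribution with $t$ DPPs, and mix the results with the true probabilities of the configurations. For (b), approximate the marginal on the first $m$ items, and include each other item independently with probability $1/2$. Both bounds follow from the chain rule for KL-divergence. ■

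## 4. Bounds on the Number of Kernels for Exact Representation

### 4.1. Upper Bound

**Theorem 1** *Every distribution on $2^V$ is a CC-DPP of size $2^{n+1-\lfloor\log(n+1)\rfloor}<2^{n+2}/(n+1)$.*

**Proof** Any distribution $q$ supported on $\{S\}\cup\{S\cup\{i\}:i\notin S\}$ is a DPP. Its kernel is $I_S+vv^\top$, where $v_i=\sqrt{q(S\cup\{i\})}$ for $i\notin S$ and $v_i=0$ for $i\in S$. By complementation, any distribution supported on $\{S\setminus\{i\}:i\in S\}$ is also a DPP. Two DPPs therefore suffice for any distribution on a Hamming ball of radius one.

Let $\ell=\lfloor\log(n+1)\rfloor$. The Hamming code partitions the cube on the first $2^\ell-1$ coordinates into radius-one balls of $2^\ell$ points each. Fixing the other coordinates in all possible ways partitions $2^V$ into $2^{n-\ell}$ parts. We use two DPPs for each part. ■

### 4.2. Lower Bound

**Theorem 2** *If $t<2^n/(n+1)$, then*
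$$\mathcal E(n,t)\ge\frac1{25}\Big(1-\frac{t(n+1)}{2^n}\Big)^2>0.$$

**Proof** Choose a residue $b$ for which the Varshamov–Tenengolts code
$$\mathcal C=\Big\{A\subseteq V:\sum_{i\in A}i\equiv b\pmod{n+1}\Big\}$$
has at least $2^n/(n+1)$ members. We first show that a DPP concentrated on $\mathcal C$ is close to a point mass.

**Lemma 2** *For every DPP $\mu$, there is a set $S$ with $1-\mu(S)\le6(1-\mu(\mathcal C))$.*

**Proof** The DPP $\mu$ is the restriction to $V$ of the DPP on $2n$ items with the rank-$n$ projection kernel
$$P=\begin{pmatrix}K&\sqrt{K-K^2}\\ \sqrt{K-K^2}&I-K\end{pmatrix}.$$
Write $P=B^\top B$ with $BB^\top=I$. Assign the label $\ell_i=i$ to each $i\in V$ and the label $0$ to each new item. Let $\omega=e^{2\pi\mathrm i/(n+1)}$ and $F_a=B\,\mathrm{diag}(\omega^{a\ell_i})B^\top$ for $a=0,\dots,n$.

By the Cauchy–Binet formula, $\det F_a=\sum_A\mu(A)\omega^{a\sum_{i\in A}i}$. Also, $|\det F_a|^2\le\exp(\|F_a\|_F^2-n)=e^{-2w_a}$, where
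$$w_a=\frac12\sum_{i,j}P_{ij}^2\big(1-\mathrm{Re}\,\omega^{a(\ell_i-\ell_j)}\big).$$
Put $w=\sum_{i,j:\,\ell_i\ne\ell_j}P_{ij}^2$. The numbers $w_a$ lie in $[0,w]$ and have average $w/2$. Fourier inversion and convexity give
$$\mu(\mathcal C)\le\frac1{n+1}\sum_ae^{-w_a}\le\frac{1+e^{-w}}2.$$
For $S=\{i:K_{ii}>1/2\}$, the identity $P^2=P$ and a union bound yield
$$w\ge\sum_{i\in V}K_{ii}(1-K_{ii})\ge\frac12\sum_{i\in V}\min\{K_{ii},1-K_{ii}\}\ge\frac{1-\mu(S)}2.$$
The lemma follows because $(1-e^{-y/2})/2\ge y/6$ for $y\in[0,1]$. ■

Let $q$ be uniform on $\mathcal C$, and let $r$ be a size-$t$ CC-DPP at total variation distance $\delta$ from $q$. Let $S_1,\dots,S_t$ be the sets given by Lemma 2 for the components of $r$. Then
$$1-t/|\mathcal C|-\delta\le r(\mathcal C\setminus\{S_1,\dots,S_t\})\le6(1-r(\mathcal C))\le6\delta.$$
Thus $\delta\ge(1-t/|\mathcal C|)/7$. Pinsker's inequality gives $D(q\|r)\ge2\delta^2$, which proves the theorem. ■

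## 5. Bounds on Approximation Error

The following is our main result.

**Theorem 3** *There is an absolute constant $C$ such that, for all $n\ge2$ and $2\le t\le2^n$, with $s=n-\log t$,*
$$s-2\log n-\log\log\Big(2+\frac s{\log n}\Big)-C\ \le\ \mathcal E(n,t)\ \le\ (s-2\log n)_++C.$$

### 5.1. Upper Bound

We treat $t=2$ and $t\approx2^n/n^2$ by different constructions. Lemma 1 then gives all other sizes.

#### 5.1.1. Two Kernels

Identify a set with its sign vector $x\in\{\pm1\}^n$, where $x_i=1$ for members, and put $X=\mathrm{diag}(x)$. For a symmetric matrix $M$ with $\|M\|\le1$, let $\mu_M$ be the DPP with kernel $(I+M)/2$. By (1),
$$2^n\mu_M(x)=\det(I+XM)=|\det(X+M)|.$$
The next lemma shows that the variances of a random $M$ act like freely chosen pairwise interactions.

**Lemma 3** *Let $\theta=1/256$, and let $W$ be symmetric with zero diagonal and $0\le W_{ij}\le\theta/n$. Let $M$ be symmetric with zero diagonal and independent entries $M_{ij}\sim N(0,W_{ij})$ for $i<j$. Set $M'=M$ if $\|M\|\le1/2$, and $M'=0$ otherwise. Then, for every $x\in\{\pm1\}^n$,*
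$$\mathbb E\ln\big(2^n\mu_{M'}(x)\big)\ge-\tfrac12x^\top Wx-O\big(1+\|Wx\|^2\big).$$

**Proof** For a unit vector $v$, the variable $v^\top Mv$ is a centered Gaussian of variance at most $2\theta/n$. The unit sphere has a $1/4$-net of at most $9^n$ points, and $\|M\|$ is at most twice the maximum of $|v^\top Mv|$ on this net. Hence
$$\Pr(\|M\|>1/2)\le2\cdot9^ne^{-n/(64\theta)}\le e^{-n}.\tag{2}$$

For $\tau\in[0,1]$, define
$$H_\tau=X+\sqrt\tau M-\tfrac{\mathrm i}nI,\qquad G=H_\tau^{-1},\qquad g_i=\mathbb EG_{ii},\qquad f(\tau)=\mathbb E\ln|\det H_\tau|.$$
The matrix $G$ is complex symmetric. We always have $\|G\|\le n$, and $\|G\|\le2$ when $\|M\|\le1/2$. By (2), $|g_i|\le3$ and $\mathbb E\|G\|^4=O(1)$. All estimates below are uniform in $\tau$.

The derivative of $G_{ab}$ with respect to the variable $M_{ij}=M_{ji}$ is $-\sqrt\tau(G_{ai}G_{jb}+G_{aj}G_{ib})$. The Gaussian Poincaré inequality therefore gives
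$$\mathbb E|G_{aa}-g_a|^2\le4\sum_{i<j}W_{ij}\,\mathbb E|G_{ai}G_{aj}|^2\le\frac{2\theta}n\mathbb E\|G\|^4=O(1/n).$$
It follows that $\mathbb EG_{ii}G_{jj}=g_ig_j+O(1/n)$. Moreover, $\sum_jW_{ij}\le\theta$ and $\sum_jW_{ij}|G_{ij}|^2\le\theta\|G\|^2/n$. Gaussian integration by parts now yields
$$\mathbb E(MG)_{ii}=-\sqrt\tau\sum_jW_{ij}\,\mathbb E\big(G_{ii}G_{jj}+G_{ij}^2\big)=-\sqrt\tau\,\big(g_i(Wg)_i+O(1/n)\big).\tag{3}$$

Take expectations in $(H_\tau G)_{ii}=1$, substitute (3), and multiply by $x_i$. This gives
$$g_i-x_i=\tau x_ig_i(Wg)_i+O(1/n).$$
Since $\|W\|\le\theta$, the vector $z=g-x$ satisfies $\|z\|\le3\|Wx\|+3\theta\|z\|+O(1)$. Thus $\|z\|=O(1+\|Wx\|)$, and
$$g^\top Wg-x^\top Wx=2z^\top Wx+z^\top Wz=O(1+\|Wx\|^2).$$
Using (3) again, we obtain, for $\tau>0$,
$$f'(\tau)=\frac{\mathrm{Re}\,\mathbb E\,\mathrm{tr}(MG)}{2\sqrt\tau}=-\tfrac12x^\top Wx+O(1+\|Wx\|^2).$$
The function $f$ is continuous and $f(0)\ge0$, so $f(1)\ge-\frac12x^\top Wx-O(1+\|Wx\|^2)$.

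It remains to pass from $H_1$ to $M'$. If $\|M\|\le1/2$, all eigenvalues of $X+M$ have modulus at least $1/2$. Hence
$$\ln|\det H_1|\le\ln(2^n\mu_{M'}(x))+\tfrac n2\ln(1+4/n^2).$$
If $\|M\|>1/2$, then $\ln(2^n\mu_{M'}(x))=0$ and $\ln|\det H_1|\le n(1+\|M\|_F)$. By (2), $\mathbb E\|M\|_F^2\le n$, and Cauchy–Schwarz, this event contributes at most $n(1+\sqrt n)e^{-n/2}=O(1)$ to $f(1)$. Therefore $\mathbb E\ln(2^n\mu_{M'}(x))\ge f(1)-O(1)$. ■

One of our two components will be uniform, so the other matters only where it exceeds $2^{-n}$. Accordingly, define
$$\Gamma(q)=\max_{\mu\text{ a DPP}}\ \sum_xq(x)\ln_+\big(2^n\mu(x)\big).$$
The maximum exists because the set of marginal kernels is compact.

**Lemma 4** *There is an absolute constant $c>0$ such that $\Gamma(q)\ge cn/\sqrt k$ whenever $n\ge2$ and $q$ is supported on $k$ points.*

**Proof** Let $\beta=\max_{\|v\|=1}\sum_xq(x)|v^\top x|$, and note that $\beta\ge1$.

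*Step 1: product distributions.* Take a maximizing $v$. The two product distributions $\mu_\pm(x)\propto\exp(\pm\beta v^\top x)$ satisfy $\ln(2^n\mu_\pm(x))\ge\pm\beta v^\top x-\beta^2/2$, because $\ln\cosh y\le y^2/2$. Adding the two positive parts and averaging over $q$ gives $2\Gamma(q)\ge\beta^2-\beta^2/2$. Hence
$$\beta^2\le4\Gamma(q).\tag{4}$$

*Step 2: pruning.* Following Steinhardt et al. (2018), we find a function $\nu$ with
$$0\le\nu\le q,\qquad\sum_x\nu(x)\ge\frac12,\qquad\sum_x\nu(x)xx^\top\preceq2\pi\beta^2I.\tag{5}$$
Let $Y\succeq0$ have trace one, and let $\xi\sim N(0,Y)$. Then
$$\sum_xq(x)\sqrt{x^\top Yx}=\sqrt{\pi/2}\ \mathbb E\sum_xq(x)|\xi^\top x|\le\sqrt{\pi/2}\,\beta.$$
By Markov's inequality, the restriction of $q$ to $\{x:x^\top Yx\le2\pi\beta^2\}$ has mass at least $1/2$. So, for each $Y$, some $\nu$ satisfying the first two conditions of (5) has $\sum_x\nu(x)x^\top Yx\le2\pi\beta^2$. This expression is bilinear in $(\nu,Y)$, and both variables range over compact convex sets. The minimax theorem gives one $\nu$ that works for all $Y$, which proves (5).

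*Step 3: choosing the interactions.* We have $\sum_x\nu(x)^2\ge1/(4k)$. For independent uniform signs $\varepsilon_x$, Khintchine's inequality $\mathbb E|\sum_x\varepsilon_xa_x|\ge\|a\|/2$ gives
$$\mathbb E\Big|\sum_x\varepsilon_x\nu(x)x_ix_j\Big|\ge\frac1{4\sqrt k}\qquad(i\ne j).$$
Fix signs for which the sum of these absolute values over ordered pairs $i\ne j$ is at least $n(n-1)/(4\sqrt k)$. Let $\sigma_{ij}\in\{\pm1\}$ be the sign of the inner sum, taken as $+1$ if that sum is zero, and let $\sigma_{ii}=0$. Then $\sigma$ is symmetric, and
$$\sum_x\nu(x)|x^\top\sigma x|\ge\sum_x\varepsilon_x\nu(x)x^\top\sigma x\ge\frac{n(n-1)}{4\sqrt k}.$$
Replacing $\sigma$ by $-\sigma$ if necessary, we may assume that
$$\sum_x\nu(x)(x^\top\sigma x)_+\ge\frac{n(n-1)}{8\sqrt k}.\tag{6}$$

*Step 4: a random kernel.* Apply Lemma 3 with $W=\frac\theta{2n}(\mathbf 1\mathbf 1^\top-I-\sigma)$, whose entries lie in $\{0,\theta/n\}$. We have
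$$-x^\top Wx\ge\frac\theta{2n}\big(x^\top\sigma x-(\mathbf 1^\top x)^2\big).$$
By (5) and $\|W\|_F\le1$,
$$\sum_x\nu(x)(\mathbf 1^\top x)^2\le2\pi\beta^2n,\qquad\sum_x\nu(x)\|Wx\|^2\le2\pi\beta^2.$$
Together with (6), these bounds give
$$\Gamma(q)\ge\sum_{x:\,x^\top\sigma x>0}\nu(x)\,\mathbb E\ln\big(2^n\mu_{M'}(x)\big)\ge\frac{\theta(n-1)}{32\sqrt k}-O(\beta^2).$$
By (4), the error term is $O(\Gamma(q))$. Moving it to the left proves the lemma. ■

**Proposition 1** *For $n\ge2$, we have $\mathcal E(n,2)\le n-2\log n+O(1)$.*

**Proof** Let $q$ be arbitrary, and put $\Gamma=\Gamma(q)>0$. For $u>0$, let $p(u)$ be the $q$-probability of $\{x:q(x)\ge u\}$. This set has at most $p(u)/u$ points. If it is nonempty, applying Lemma 4 to $q$ conditioned on it gives
$$\Gamma\ge p(u)\cdot cn\sqrt{u/p(u)}.$$
Thus $p(u)\le u_0/u$ for all $u>0$, where $u_0=(\Gamma/(cn))^2$. Consequently,
$$\sum_xq(x)\ln\frac{q(x)}{u_0}\le\int_0^\infty p(u_0e^y)\,dy\le1.$$
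Let $\mu$ attain $\Gamma$, and let $r$ be the equal mixture of $\mu$ and the uniform distribution. Then $r(x)\ge2^{-n-1}\max\{1,2^n\mu(x)\}$, so
$$(\ln2)\,D(q\|r)\le\ln u_0+1+(n+1)\ln2-\Gamma=n\ln2-2\ln n+(2\ln\Gamma-\Gamma)+O(1).$$
Finally, $2\ln\Gamma-\Gamma\le0$. ■

#### 5.1.2. Many Kernels

For $S\subseteq V$, let $\mathcal N(S)=\{A\subseteq V:|A\setminus S|\le1,\ |S\setminus A|\le1\}$.

**Lemma 5** *For every distribution $q$ supported on $\mathcal N(S)$, there is a DPP $\mu$ with $\mu\ge q/e$ pointwise.*

**Proof** Add two new items $u$ and $v$, and put $S'=S\cup\{u\}$ and $T'=\bar S\cup\{v\}$. The map
$$(j,i)\mapsto A_{ji}=\big((S'\setminus\{j\})\cup\{i\}\big)\cap V$$
is a bijection from $S'\times T'$ to $\mathcal N(S)$. Set $R_{ji}=\sqrt{q(A_{ji})}$ and $B=(I\ \ R)$, with the identity columns indexed by $S'$.

The minor of $B$ on the columns $(S'\setminus\{j\})\cup\{i\}$ is $\pm R_{ji}$. Also, $\det(BB^\top)=\det(I+RR^\top)\le\exp\|R\|_F^2=e$. The projection DPP of $B$, restricted to $V$, therefore has the required property. ■

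**Proposition 2** *There is an absolute constant $a\ge1$ such that $\mathcal E(n,t)\le\log e$ whenever $n\ge2$ and $t\ge a2^n/n^2$.*

**Proof** Cooper et al. (2002, Corollary 8) show that an $m$-element set has a family of $O(2^m/m)$ subsets such that every subset arises from a member by deleting at most one element. Taking complements gives such a family for adding at most one element.

Split $V$ into parts of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Use the deletion family on one part and the addition family on the other. Taking unions gives $O(2^n/n^2)$ sets $S$ whose neighborhoods $\mathcal N(S)$ cover $2^V$.

Assign each subset of $V$ to one neighborhood containing it. Given a target $q$, apply Lemma 5 to its conditional distribution on each resulting part of positive mass, and mix with the masses of the parts. The mixture satisfies $r\ge q/e$, so $D(q\|r)\le\log e$. ■

**Proof of the upper bound in Theorem 3** Since $\mathcal E(n,t)\le n$, we may assume $n^2\ge8a$.

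Suppose that $t\le2^{n/2}$. Put $m=n+1-\lfloor\log t\rfloor$, so that $n/2<m\le\min\{n,s+2\}$ and $2\cdot2^{n-m}\le t$. Lemma 1(a) and Proposition 1 give
$$\mathcal E(n,t)\le m-2\log m+O(1)\le s-2\log n+O(1).$$

Suppose that $t>2^{n/2}$. Put $m=\min\{n,\lfloor\log(tn^2/(4a))\rfloor\}$. Then $m\ge n/2$, and hence $a2^m/m^2\le4a2^m/n^2\le t$. Lemma 1(b) and Proposition 2 give $\mathcal E(n,t)\le n-m+\log e\le(s-2\log n)_++O(1)$. ■

### 5.2. Lower Bound

Our target will be the empirical distribution of a uniform random sample. To show that no CC-DPP fits it well, we bound sums of maximized likelihoods.

**Lemma 6** *Let $\mathcal F$ be a nonempty family of nonnegative functions on a finite set $\Omega$, each with sum at most one. Then $\sum_{\omega\in\Omega}\sup_{f\in\mathcal F}f(\omega)\le\dim\mathrm{span}\,\mathcal F$.*

**Proof** Passing to the closure, we may assume that $\mathcal F$ is compact. Fix coordinates on its span, and choose a basis $f_1,\dots,f_m\in\mathcal F$ with the largest absolute determinant. By Cramer's rule, each $f\in\mathcal F$ has coefficients in $[-1,1]$ in this basis. Hence $f\le f_1+\dots+f_m$ pointwise, and we sum over $\Omega$. ■

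We also use a bound on the number of monomials of degree at most $j$ in $m$ variables. For every $\gamma>0$,
$$\binom{m+j}m\le(1+\gamma)^m(1+1/\gamma)^j\le(1+\gamma)^me^{j/\gamma}.\tag{7}$$

Fix $n$ and $t$, and define
$$\alpha=\frac{2^{-s}}n,\qquad L=\ln\frac1\alpha,\qquad h=\frac{8L}{\ln n}=8\Big(1+\frac s{\log n}\Big).$$
For a DPP $\mu$, let $\mu^+(A)=\mu(A)$ if $\mu(A)\ge\alpha$, and let $\mu^+(A)=0$ otherwise.

**Lemma 7** *There is an integer $d$ with $n^2\le d=O(n^2\ln(1+h))$ such that, for every $k\ge0$,*
$$\sum_{A_1,\dots,A_k\subseteq V}\ \sup_{\mu\text{ a DPP}}\ \prod_{l=1}^k\mu^+(A_l)\le e^{d+2k}.$$

**Proof** The case $k=0$ is trivial, so let $k\ge1$. We first locate the sets of large probability. For a DPP $\mu$ with kernel $K$, put
$$S_0=\{i:K_{ii}>1/2\},\qquad U=\{i:\min\{K_{ii},1-K_{ii}\}\ge n^{-1/2}\}.$$
Both $\det K_A$ and $\det(I-K)_{\bar A}$ are at least $\mu(A)$. If $\mu(A)\ge\alpha$, Hadamard's inequality therefore gives
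$$\alpha^2\le\prod_{i\in A}K_{ii}\prod_{i\notin A}(1-K_{ii})\le(1-n^{-1/2})^{|U|}\,n^{-|(A\triangle S_0)\setminus U|/2}.$$
It follows that $|U|\le u:=\min\{n,2L\sqrt n\}$ and $|(A\triangle S_0)\setminus U|\le h/2$. Thus, if $\prod_l\mu^+(A_l)>0$ and we set $S=A_1$, then $\mu(S)>0$ and every $A_l$ belongs to
$$\mathcal Z(S,U)=\{A:|(A\triangle S)\setminus U|\le h\}.$$

Now fix one of the at most $4^n$ pairs $(S,U)$ with $|U|\le u$. For any DPP with $\mu(S)>0$, the matrix $Q=(K-I_{\bar S})^{-1}$ exists by (1), and
$$\mu(A)=(-1)^{|\bar A|}\det(K-I_{\bar S})\,\det\big(I+(I_A-I_S)Q\big).$$
The last determinant involves only the rows of $Q$ indexed by $A\triangle S$, and it has degree at most one in each such row.

Hence, for $(A_1,\dots,A_k)\in\mathcal Z(S,U)^k$, the product $\prod_l\mu(A_l)$ equals $\det(K-I_{\bar S})^k$ times a polynomial in $Q$ whose coefficients depend only on $S$ and the tuple. This polynomial has degree at most $hk$ in the entries of the rows outside $U$. It has degree at most $nk$ in the $n|U|$ remaining entries.

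As $\mu$ varies, the functions $(A_1,\dots,A_k)\mapsto\prod_l\mu(A_l)$ on $\mathcal Z(S,U)^k$ therefore lie in the span of the coefficient functions of these monomials. By (7), with $\gamma=h$ and $\gamma=n$ respectively, this span has dimension at most
$$(1+h)^{n^2}(1+n)^{nu}e^{2k}.$$
Applying Lemma 6 and summing over $(S,U)$ proves the inequality with
$$d=\big\lceil n\ln4+n^2\ln(1+h)+nu\ln(1+n)\big\rceil.$$

Since $h\ge8$, we have $d\ge n^2$. If $L\le n^{1/4}$, then $nu\ln(1+n)\le2n^{7/4}\ln(1+n)=O(n^2)$. Otherwise $h\ge8n^{1/4}/\ln n\ge n^{1/8}$, and so $nu\ln(1+n)\le8n^2\ln(1+h)$. In both cases $d=O(n^2\ln(1+h))$. ■

**Proof of the lower bound in Theorem 3** Let $N=td$, and draw $A_1,\dots,A_N$ independently and uniformly from $2^V$. For a CC-DPP $r=\sum_{i=1}^t\lambda_i\mu_i$, put
$$\phi(A)=2^n\sum_i\lambda_i\mu_i^+(A),\qquad\psi(A)=2^n\sum_i\lambda_i\min\{\mu_i(A),\alpha\}.$$
Then $2^nr\le\phi+\psi$, and hence
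$$\ln(2^nr(A))\le\ln(1+\phi(A))+\psi(A).\tag{8}$$
We bound the two terms separately. Below, $\sup_r$ ranges over all choices of weights and components.

*Large probabilities.* Expand $\prod_l(1+\phi(A_l))$ over assignments $z\in\{0,1,\dots,t\}^N$, where $z_l=0$ selects the term $1$. Let $k_i$ be the number of indices $l$ with $z_l=i$. Independence and Lemma 7 give
$$\mathbb E\sup_r\prod_l(1+\phi(A_l))\le e^{td+2N}\sum_z\sup_\lambda\prod_{i=1}^t\lambda_i^{k_i}.$$
Assignments with the same counts $(k_0,\dots,k_t)$ share a maximizing $\lambda$. Together they contribute at most $(1+\sum_i\lambda_i)^N=2^N$ to the last sum. There are $\binom{N+t}t\le4^N$ count vectors, so the right-hand side is at most $e^{3N}8^N\le e^{6N}$. By Jensen's inequality,
$$\mathbb E\sup_r\sum_l\ln(1+\phi(A_l))\le6N.\tag{9}$$

*Small probabilities.* On the convex set of marginal kernels we have $\|K-I_{\bar A}\|\le1$, so all cofactors of this matrix have modulus at most one. By (1), two kernels whose entries differ by at most $2^{-n}/n^2$ therefore give DPPs that differ by at most $2^{-n}$ at each set. Pick one kernel from each cell of a grid of this width that contains a kernel. This gives a family $\mathcal G$ of $\exp(O(n^3))$ DPPs that approximates every DPP pointwise within $2^{-n}$.

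For fixed $\mu\in\mathcal G$, the variables $\zeta_l(\mu)=\min\{\mu(A_l)/\alpha,1\}$ are independent, lie in $[0,1]$, and have mean at most $2^{-n}/\alpha$. Since $e^y\le1+2y$ on $[0,1]$, we have $\mathbb E\exp\sum_l\zeta_l(\mu)\le\exp(2N2^{-n}/\alpha)$. Summing over $\mathcal G$ and applying Jensen's inequality gives
$$\mathbb E\max_{\mu\in\mathcal G}\sum_l\zeta_l(\mu)\le\ln|\mathcal G|+2N2^{-n}/\alpha.$$
A convex combination is at most its largest term. Using $2^n\alpha=t/n$ and $N\ge tn^2$, we conclude that
$$\mathbb E\sup_r\sum_l\psi(A_l)\le N+\frac tn\ln|\mathcal G|+2N=O(N).\tag{10}$$

*The target.* By (8), (9), and (10), some sample satisfies $\frac1N\sum_l\log(2^nr(A_l))\le O(1)$ simultaneously for all size-$t$ CC-DPPs $r$. Its empirical distribution $q$ has entropy at most $\log N$. Every such $r$ therefore satisfies
$$D(q\|r)\ge n-\log N-O(1)=s-\log d-O(1).$$
Since $d=O\big(n^2\log(2+s/\log n)\big)$, the lower bound follows. ■

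**Corollary 1** *For every fixed $\delta\ge\log e$, the least $t$ with $\mathcal E(n,t)\le\delta$ is $\Theta(2^n/n^2)$.*

**Proof** The upper bound is Proposition 2. Conversely, suppose that $\mathcal E(n,t)\le\delta$ with $n$ large, so that $t\ge2$. If $y=s-2\log n$ is positive, Theorem 3 gives $y-\log\log(4+y)\le\delta+C$. Hence $y$ is bounded above in terms of $\delta$ alone. ■

**Other Classes of Kernels.** Consider any class of processes satisfying (1) in which $K$ has $m$ variable entries and all other entries are zero. A product of $k$ probabilities is then a polynomial of degree at most $nk$ in $m$ variables. By Lemma 6 and (7), the inequality of Lemma 7 holds with $\mu$ in place of $\mu^+$ and with $d=\lceil m\ln(1+n)\rceil$. The argument for (9) now applies with $\phi=2^nr$, and no term $\psi$ is needed. The worst-case error of size-$t$ combinations is thus at least
$$n-\log t-\log m-\log\log n-O(1).$$
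Taking $m=n$ shows that diagonal kernels cannot attain the $2\log n$ saving of Theorem 3. Taking $m=n^2$ shows that nonsymmetric DPPs (Gartrell et al., 2019) improve the worst-case error by at most $\log\log n+O(1)$ when $t\ge2$.

## 6. Conclusion

For every $t\ge2$, the worst-case KL error of size-$t$ CC-DPPs is $(n-\log t-2\log n)_+$ up to an additive $\log\log n+O(1)$. An error of two bits requires $\Theta(2^n/n^2)$ kernels, whereas exact representation requires $\Theta(2^n/n)$. It remains open whether the $\log\log$ term in Theorem 3 is necessary, and what the leading constant for exact representation is.
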